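\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[all]{xy}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\reach}{\leadsto}
\newcommand{\preach}{\leadsto^{+}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\pre}{\mathit{pred}}

\title{Short Proofs on Inefficiencies\\ in Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Cenciarelli, Gorla and Salvo described the directed graphs, with one source
and one sink, in which uncoordinated routing can be inefficient. We give short
and direct proofs of their two main results. The first concerns networks whose
nodes have a finite charge, with no edge entering the source or leaving the
sink. A non-maximum flow can block such a network, for some choice of charges,
exactly when a walk visits a minimal vertex separator twice. We show that it
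suffices to inspect one explicit separator per node, so the condition can be
tested in time $O(|V||E|)$, in place of the original $O(|V|^5)$. The second
result concerns selfish routing with continuous non-decreasing latencies. A
directed graph admits Braess's paradox exactly when it contains a subdivided
Wheatstone network, joined to the source and the sink by disjoint paths. Our
proof extracts this subgraph from two equilibrium flows and one minimal cut.
It uses no series-parallel decomposition, no analysis of cycles and no
induction.
\end{abstract}

\section{Introduction}

Many models of communication and transport describe items that travel from a
source $s$ to a sink $t$ without central control. In a {\em depletable
channel} \cite{cgs09}, a node spends one unit of energy on each item that it
forwards. In a {\em traffic network} \cite{BMW56,War52}, an edge becomes slower
as its load grows, and each traveller takes a fastest route. In both models,
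an additional edge can make things worse.

Consider the graph $W$ in Fig.~\ref{fig:W}(a). If $u$ and $v$ have one unit of
energy each, two items can be delivered, along $s\,u\,t$ and $s\,v\,t$. Yet a
single item sent along $s\,u\,v\,t$ exhausts both nodes. A graph on which this
kind of waste is possible is called {\em weak}. Now regard $W$ as a road map,
with delay equal to the load on $s\to u$ and $v\to t$, delay $0$ on $u\to v$,
and delay $1$ on the other two edges. One unit of traffic is at equilibrium on
$s\,u\,v\,t$, where the trip takes time $2$. Once $u\to v$ is closed, the
traffic splits evenly and the trip takes time $3/2$. This is Braess's paradox
\cite{Braess68}, and a graph on which it can occur is called {\em vulnerable}.
In both cases the harmful route crosses a bottleneck twice: first the nodes
$\{u,v\}$, then the edges $\{s\to u,\ v\to t\}$.

\begin{figure}[t]
\centering
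\begin{tabular}{c@{\qquad\qquad}c}
$\xymatrix@R=12pt@C=20pt{
 & u \ar[dd]\ar[dr] & \\
s \ar[ur]\ar[dr] & & t \\
 & v \ar[ur] & }$
&
$\xymatrix@R=12pt@C=20pt{
 & & & & & \\
s \ar@{~>}[r] & x \ar@{~>}[r] \ar@/^1.5pc/@{~>}[rr]^{Q}
 & u \ar@{~>}[r] \ar@/_1.5pc/@{~>}[rr]_{R}
 & v \ar@{~>}[r] & y \ar@{~>}[r] & t \\
 & & & & & }$
\\[2mm]
(a) & (b)
\end{tabular}
\caption{(a) The Wheatstone graph $W$. (b) An $st$-embedding of $W$; the
horizontal path is $P$.}
\label{fig:W}
\end{figure}

Cenciarelli, Gorla and Salvo \cite{cgs16} (see also \cite{cgs18}) obtained two
main results on these notions. The first is a characterization of weak graphs,
with a polynomial-time test. The second is a characterization of vulnerable
directed graphs, which answers a question of Roughgarden \cite{Rough06}. The
test rests on three theorems about the order structure of separators. The
second result rests on an analysis of cycles, together with earlier theorems
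on series-parallel graphs \cite{CDH16,Duf65,Milch06}.

We prove both results again, without any of these tools. Our contributions
are the following.

1. In Section~\ref{sec:weak}, we recall the model of depletable channels and
the characterization of weakness by minimal vertex separators. This step was
already short in \cite{cgs16}, and we only streamline it.

2. In Section~\ref{sec:check}, working in the same model, we attach at most
one separator to each node and show that these separators suffice to detect
weakness. The resulting test takes three graph searches per node.

3. In Section~\ref{sec:vuln}, we show that a directed graph is vulnerable if
and only if it contains the configuration of Fig.~\ref{fig:W}(b). The proof
passes through a third equivalent condition: some simple $st$-path uses two
edges of a minimal cut.

Each theorem is followed by the idea of its proof and by a discussion of
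earlier work. Complete proofs are in the Appendix. The only result that we
import is the classical fact that the equilibrium latency of a traffic network
is well defined.

\section{Depletable Channels: Weakness}
\label{sec:weak}

Throughout, $G=(V,E)$ is a finite directed graph with distinct nodes $s$ and
$t$, where $t$ is reachable from $s$. A {\em walk} may repeat nodes, and a {\em
path} may not. We write $u\reach v$ if there is a walk from $u$ to $v$,
possibly with no edges, and $u\preach v$ if there is one with at least one
edge. For a function $f$ and a set $X$, we put $f(X)=\sum_{x\in X}f(x)$.

In this section and the next we adopt the setting of \cite{cgs16}: no edge
enters $s$, no edge leaves $t$, and every node lies on an $st$-walk. Nodes
other than $s$ and $t$ are {\em inner}. We also assume that $s\to t$ is not an
edge.\footnote{If it is, the channel can never be blocked and no separator
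exists. Such a graph is regarded as not weak.}

A {\em charge} $\eta$ assigns a non-negative integer to each inner node. A
{\em flow} $\phi$ is a finite multiset of $st$-walks such that
$\phi(v)\le\eta(v)$ for all inner $v$, where $\phi(v)$ is the total number of
visits of these walks to $v$. Its {\em value} $|\phi|$ is the number of its
walks. A node $v$ is {\em exhausted} if $\phi(v)=\eta(v)$. The flow is {\em
inhibiting} if no walk can be added to it or, equivalently, if every $st$-path
contains an exhausted node.

\begin{definition}
$G$ is {\em weak} if, for some charge, there are an inhibiting flow $\phi$ and
a flow $\psi$ with $|\phi|<|\psi|$.
\end{definition}

A {\em separator} is a set of inner nodes that meets every $st$-walk. An {\em
mvs} (minimal vertex separator) is a separator that is minimal under
inclusion. We use minimality in one way only: for each node $v$ of an mvs $T$,
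there is an $st$-path $\pi_v$ whose only node in $T$ is $v$. An mvs $T$ is
{\em critical} if $a\preach b$ for some $a,b\in T$, where $a=b$ is allowed.

\begin{theorem}[\cite{cgs16}]
\label{thm:weak}
$G$ is weak if and only if it has a critical mvs.
\end{theorem}

Given a critical mvs, we charge it so that one walk exhausts it. Conversely,
an inhibiting flow exhausts some mvs, and it is maximum unless one of its
walks visits that mvs twice. This is essentially the argument of \cite{cgs16}.

\section{Testing Weakness}
\label{sec:check}

A graph may have exponentially many mvs's, so Theorem~\ref{thm:weak} is not yet
an efficient test. We single out at most $|V|$ of them. For a node $p$, let
\begin{align*}
N_p&=\{v : v \text{ has an immediate predecessor $q$ with } q\reach p\},\\
T_p&=\{v : v \text{ is the last node in $N_p$ of some $st$-walk}\}.
\end{align*}
Since $s\reach p$, the second node of every $st$-walk is in $N_p$. So every
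$st$-walk does have a last node in $N_p$.

\begin{lemma}
\label{lem:Tp}
If $t\notin N_p$, then $T_p$ is an mvs.
\end{lemma}

\begin{theorem}
\label{thm:local}
If $G$ has a critical mvs, then there is a node $p$ such that $t\notin N_p$
and $T_p$ is critical.
\end{theorem}

To find $p$, we start from a critical mvs $T$, with $a\preach b$. We take the
last node of $\pi_b$ that has an immediate predecessor not reachable from $T$,
and we let $p$ be that predecessor. The two ends of a walk from $T$ to $T$ can
then be moved into $T_p$.

As an example, subdivide the edges $s\to u$ and $s\to v$ of $W$ by new nodes
$u'$ and $v'$. The critical mvs $\{u,v\}$ is not of the form $T_p$. However,
the construction with $a=u$ and $b=v$ gives $p=v'$ and $T_p=\{u',v\}$, which is
critical too.

Theorem~\ref{thm:local} leads to Alg.~\ref{alg:weak}. There, $\suc(X)$ and
$\pre(X)$ denote the sets of immediate successors and predecessors of the
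nodes in $X$.

\begin{algorithm}[t]
\caption{Testing weakness}
\label{alg:weak}
\begin{algorithmic}[1]
\FORALL{$p\in V$}
  \STATE $N\gets\suc(\{q : q\reach p\})$
  \IF{$t\notin N$}
    \STATE $Z\gets$ the nodes that reach $t$ in $G-N$
    \STATE $T\gets N\cap\pre(Z)$
    \IF{some node of $T$ is reachable in $G$ from $\suc(T)$}
      \STATE {\bf return} {\sc Weak}
    \ENDIF
  \ENDIF
\ENDFOR
\STATE {\bf return} {\sc not Weak}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Alg.~\ref{alg:weak} decides whether $G$ is weak in time $O(|V||E|)$.
\end{theorem}

Extracting a minimal separator from the neighbourhood of a set of nodes, as in
Lemma~\ref{lem:Tp}, is a standard device \cite{KK98,SL97}, and it is also used
in \cite{cgs16}. There it serves to build a maximal chain of mvs's. A second,
backward chain is then built for each node met along the first, at a total
cost of $O(|V|^5)$. What we add is the choice of the starting set. If we start
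from all the nodes that reach a single node $p$, no chain is needed, and
Theorem~\ref{thm:local} replaces Theorems 2, 3 and 4 of \cite{cgs16}.

\section{Traffic Networks: Vulnerability}
\label{sec:vuln}

We now drop the extra assumptions of Section~\ref{sec:weak}. The graph may have
cycles, parallel edges, and edges that lie on no $st$-path.

A {\em flow} of value $r\ge 0$ is now a function $\varphi$ from the $st$-paths
to the non-negative reals whose values sum to $r$. The load $\varphi(e)$ of an
edge is the sum of $\varphi(P)$ over the paths $P$ containing $e$. Each edge
has a continuous non-decreasing {\em latency function}
$l_e:[0,\infty)\to[0,\infty)$, and the latency of a path is
$l_P(\varphi)=\sum_{e\in P}l_e(\varphi(e))$. In a {\em Wardrop flow}, every
path with $\varphi(P)>0$ has minimum latency among all $st$-paths.

For every $r>0$ a Wardrop flow of value $r$ exists, and the minimum path
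latency is the same in all such flows \cite{BMW56,Rough06}. We denote it by
$L(G,r,l)$, and we put $L(G,0,l)=0$.\footnote{In \cite{cgs16}, flow may also
travel on walks with cycles. This does not change $L$: every $st$-walk contains
the edges of an $st$-path, so a Wardrop flow in our sense remains one when
walks are admitted.}

\begin{definition}
$G$ is {\em vulnerable} if $L(H,r,l)<L(G,r,l)$ for some $r$, some $l$ and some
subgraph $H$ that contains an $st$-path.
\end{definition}

\begin{definition}
\label{def:emb}
An {\em $st$-embedding of $W$} consists of an $st$-path $P$ through four
distinct nodes $x,u,v,y$ in this order, a path $Q$ from $x$ to $v$, and a path
$R$ from $u$ to $y$. The paths $Q$ and $R$ have no common node, and they meet
$P$ only at their ends. We allow $x=s$ and $y=t$.
\end{definition}

This is the sense in which the ``subgraph homeomorphic to $W$'' of
\cite{cgs16} has to be understood, and its authors make it explicit in
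\cite{cgs19}. The same configuration is called an {\em $s$-$t$ paradox} in
\cite{CDH16}. The links to $s$ and $t$ cannot be omitted. Indeed, take a path
$s\to z\to t$ and a separate copy of $W$, and add edges from $z$ to the source
of the copy and from the sink of the copy to $z$. The resulting graph has only
one $st$-path, so it is not vulnerable.

A {\em cut} is a set of edges that meets every $st$-path. It is {\em minimal}
if no proper subset is a cut.

\begin{theorem}
\label{thm:vuln}
For every finite directed graph $G$ with an $st$-path, the following are
equivalent:
\begin{enumerate}
\item $G$ is vulnerable;
\item some $st$-path contains two edges of a minimal cut;
\item $G$ contains an $st$-embedding of $W$.
\end{enumerate}
\end{theorem}

The equivalence of (1) and (3) is Theorem 6 of \cite{cgs16}. For
$(1)\Rightarrow(2)$, we compare the equilibria of $G$ and $H$. There is a
minimal cut that carries more load in the first than in the second. The two
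flows have the same value, so some path crosses this cut twice. For
$(2)\Rightarrow(3)$, we find $Q$ on the source side of the cut and $R$ on the
sink side. The two sides are disjoint, so $Q$ and $R$ are disjoint, whatever
cycles $G$ may have. The implication $(3)\Rightarrow(1)$ is Braess's example,
as in \cite{cgs16}.

The earlier proofs known to us all pass through series-parallel graphs.
Milchtaich \cite{Milch06} characterized vulnerability in the undirected case.
Chen, Diao and Hu \cite{CDH16} treated directed graphs in which every edge lies
on an $st$-path, showing that such a graph is series-parallel unless it
contains an $s$-$t$ paradox. One can then obtain the general case by discarding
the edges that lie on no $st$-path and applying Milchtaich's argument. In
\cite{cgs16,cgs19} the general case is instead reduced to the acyclic one, by
deleting edges from cycles. The recent matroid criterion of \cite{CWY26} also
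recovers the acyclic case. The proof given here needs neither a structure
theorem for series-parallel graphs nor an induction over their decomposition.

Two ingredients of our argument have precedents. Comparing two equilibria
along a path on which one flow is positive and dominates the other is
Milchtaich's idea \cite{Milch06}. He obtains such a path from the
series-parallel structure, whereas we use the cut that exists when there is no
such path. Moreover, it is known that in a series-parallel graph each $st$-path
meets each minimal cut exactly once. This is an instance of Gurvich's
characterization of read-once Boolean functions \cite{Gur77}. Chen, Deng and
Wang \cite[Lemma 3]{CDW26} prove it by exhibiting an $s$-$t$ paradox, with an
argument that relies on acyclicity. Our step $(2)\Rightarrow(3)$ uses a
different construction, which works in every directed graph.

\section{Conclusion}

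Weakness and vulnerability have parallel explanations. A graph is weak when a
walk meets a minimal set of separating nodes twice. It is vulnerable when a
path meets a minimal set of separating edges twice. In both cases, an
inefficient flow produces the repeated crossing through a single count. What
remains is a short argument about the first or last node of a path in a
suitable set.

We have not revisited the results of \cite{cgs16} on edge capacities, or its
comparison of the various classes of graphs. Our proof of
Theorem~\ref{thm:vuln} also does not by itself give an efficient test for
vulnerability; such tests are given in \cite{cgs19,MS23}. It would be
interesting to know whether weakness can be decided in linear time.

\begin{thebibliography}{99}

\bibitem{BMW56}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
{\em Studies in the Economics of Transportation}. Yale University Press, 1956.

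\bibitem{Braess68}
D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung.
{\em Unternehmensforschung}, 12:258--268, 1968.

\bibitem{cgs09}
P.~Cenciarelli, D.~Gorla, and I.~Salvo. Depletable channels: dynamics and
behaviour. In {\em Proc. of FCT 2009}, pages 50--61. Springer, 2009.

\bibitem{cgs16}
P.~Cenciarelli, D.~Gorla, and I.~Salvo. Graph theoretic investigations on
inefficiencies in network models. arXiv:1603.01983, 2016.

\bibitem{cgs19}
P.~Cenciarelli, D.~Gorla, and I.~Salvo. A polynomial-time algorithm for
detecting the possibility of Braess paradox in directed graphs.
arXiv:1610.09320, 2016.

\bibitem{cgs18}
P.~Cenciarelli, D.~Gorla, and I.~Salvo. Inefficiencies in network models: a
graph-theoretic perspective. {\em Inf. Process. Lett.}, 131:44--50, 2018.

\bibitem{CDW26}
X.~Chen, X.~Deng, and C.~Wang. Network topology that excludes Braess's paradox
and maintains monotonicity in flows over time. arXiv:2609.32738, 2026.

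\bibitem{CDH16}
X.~Chen, Z.~Diao, and X.~Hu. Network characterizations for excluding Braess's
paradox. {\em Theory Comput. Syst.}, 2016. doi:10.1007/s00224-016-9710-4.
Preliminary version in {\em Proc. of SAGT 2015}.

\bibitem{CWY26}
X.~Chen, C.~Wang, and D.~Yu. A combinatorial characterization of immunity to
the strong Braess paradox. arXiv:2611.20640, 2026.

\bibitem{Duf65}
R.~J. Duffin. Topology of series-parallel networks.
{\em J. Math. Anal. Appl.}, 10:303--318, 1965.

\bibitem{Gur77}
V.~Gurvich. On repetition-free Boolean functions.
{\em Uspekhi Mat. Nauk}, 32(1):183--184, 1977.

\bibitem{KK98}
T.~Kloks and D.~Kratsch. Listing all minimal separators of a graph.
{\em SIAM J. Comput.}, 27(3):605--613, 1998.

\bibitem{MS23}
A.~Matsubayashi and Y.~Saito. A faster algorithm for recognizing directed
graphs invulnerable to Braess's paradox. In {\em Proc. of ATMOS 2023}, volume
115 of {\em OASIcs}, pages 12:1--12:19, 2023.

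\bibitem{Milch06}
I.~Milchtaich. Network topology and the efficiency of equilibrium.
{\em Games Econom. Behav.}, 57:321--346, 2006.

\bibitem{Rough06}
T.~Roughgarden. On the severity of Braess's paradox: designing networks for
selfish users is hard. {\em J. Comput. Syst. Sci.}, 72(5):922--953, 2006.

\bibitem{SL97}
H.~Shen and W.~Liang. Efficient enumeration of all minimal separators in a
graph. {\em Theor. Comput. Sci.}, 180:169--180, 1997.

\bibitem{War52}
J.~Wardrop. Some theoretical aspects of road traffic research.
{\em Proc. Inst. Civil Engineers, Part II}, 1:325--378, 1952.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:weak}}

\noindent{\bf Proof of Theorem~\ref{thm:weak}}

\noindent{\it (If)}
Let $T$ be an mvs with $a,b\in T$ and $a\preach b$. Take an $st$-walk that
visits $a$ and later $b$, and let $k_v$ count its visits to $v$. Put
$\eta(v)=k_v$ for $v\in T$, and $\eta(v)=k_v+2$ for the other inner nodes. This
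walk alone exhausts $T$, so it is an inhibiting flow of value $1$. The paths
$\pi_a$ and $\pi_b$ form a flow of value $2$; if $a=b$, note that $k_a\ge2$.

\smallskip\noindent{\it (Only if)}
Let $\phi$ be inhibiting and $|\phi|<|\psi|$. The nodes exhausted by $\phi$
form a separator, so they include an mvs $T$. Every walk of $\psi$ meets $T$,
hence
\[
|\phi|<|\psi|\le\psi(T)\le\eta(T)=\phi(T).
\]
So some walk of $\phi$ visits $T$ at least twice, and $T$ is critical.
\qed

\subsection{Proofs of Section~\ref{sec:check}}

\noindent{\bf Proof of Lemma~\ref{lem:Tp}\ }
The set $T_p\subseteq N_p$ contains neither $s$ nor $t$, and it meets every
$st$-walk. So it is a separator. No node of $T_p$ reaches $p$, because each
has an immediate successor outside $N_p$.

Let $v\in T_p$, and let $q$ be an immediate predecessor of $v$ with
$q\reach p$. A walk from $s$ to $q$ consists of nodes that reach $p$, so it
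avoids $T_p$. Extend it by $q\to v$, and then by a walk from $v$ to $t$ with no
further node in $N_p$. The result meets $T_p$ only in $v$. Hence $T_p$ is
minimal.
\qed

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:local}\ }
Let $T$ be an mvs with $a,b\in T$ and $a\preach b$. Let $D\supseteq T$ be the
set of nodes reachable from $T$, and let $N$ be the set of nodes with an
immediate predecessor outside $D$. Then
\begin{equation}
\text{for each $v\in T$, no node after $v$ on $\pi_v$ is in $N$.}
\tag{$*$}
\end{equation}
Indeed, suppose that such a node $w$ has an immediate predecessor $q\notin D$.
Any walk from $s$ to $q$ avoids $T$, and so does the part of $\pi_v$ from $w$
on. Together with $q\to w$, they form an $st$-walk that avoids $T$, which is
impossible.

Since $s\notin D$, the second node of $\pi_b$ is in $N$. Let $b'$ be the last
node of $\pi_b$ in $N$, and let $p\notin D$ be an immediate predecessor of
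$b'$. All nodes that reach $p$ are outside $D$, so $b'\in N_p\subseteq N$.
Therefore $b'\in T_p$, and $t\notin N_p$ by $(*)$.

By $(*)$, the node $b'$ is equal to $b$ or comes before it on $\pi_b$. The node
that follows $b'$ on $\pi_b$ is not in $N$, so $b'\in D$. It follows that
$c\preach b'$ for some $c\in T$: if $b'=b$ we take $c=a$, and otherwise
$b'\in D\setminus T$.

Finally, let $c'\in T_p$ be the last node of $\pi_c$ in $N_p$. By $(*)$, it
does not come after $c$. Thus $c'\reach c\preach b'$, and $T_p$ is critical.
\qed

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:alg}\ }
Line 2 computes $N_p$. When $t\notin N_p$, a node of $N_p$ is in $T_p$ exactly
when one of its immediate successors reaches $t$ in $G-N_p$. So line 5 computes
$T_p$, and line 6 tests whether it is critical. Correctness follows from
Lemma~\ref{lem:Tp} and Theorems~\ref{thm:weak} and~\ref{thm:local}. Each of the
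$|V|$ iterations makes at most three graph searches and a constant number of
scans of the edges. This costs $O(|E|)$, since $|E|\ge|V|-1$.
\qed

\subsection{Proofs of Section~\ref{sec:vuln}}

\noindent{\bf Proof of Theorem~\ref{thm:vuln}}

\smallskip\noindent{$(1)\Rightarrow(2)$.}
Let $L(H,r,l)<L(G,r,l)$, so that $r>0$. Let $\varphi$ and $\psi$ be Wardrop
flows of value $r$ in $G$ and $H$ respectively, with $\psi(e)=0$ outside $H$.
We claim that
\[
B=\{e\in E : \psi(e)=0 \text{ or } \psi(e)<\varphi(e)\}
\]
is a cut. Suppose that an $st$-path $P$ avoids $B$. Let $d$ be the distance
from $s$ in $H$, with edge lengths $l_e(\psi(e))$. Each edge $z\to z'$ of $P$
is used by $\psi$, so it lies on a shortest $st$-path of $H$ and has length
$d(z')-d(z)$. Summing along $P$ gives $l_P(\psi)=d(t)=L(H,r,l)$. Since
$\varphi(e)\le\psi(e)$ on $P$, we obtain the contradiction
\[
L(G,r,l)\le l_P(\varphi)\le l_P(\psi)=L(H,r,l).
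\]

Let $C\subseteq B$ be a minimal cut. Every $st$-path meets $C$, so
$\psi(C)\ge r>0$. On $C$ we have $\psi(e)\le\varphi(e)$, and the inequality is
strict whenever $\psi(e)>0$. Hence
\[
\sum_P\varphi(P)=r\le\psi(C)<\varphi(C)=\sum_P\varphi(P)\,|P\cap C|,
\]
and some $st$-path $P$ has $|P\cap C|\ge2$.

\medskip\noindent{$(2)\Rightarrow(3)$.}
Let the $st$-path $P$ contain two edges of the minimal cut $C$, and write $<$
for the order of the nodes along $P$. In $G-C$, let $S$ be the set of nodes
reachable from $s$, and let $T$ be the set of nodes that reach $t$. These sets
are disjoint. By minimality, each edge of $C$ is the only edge of $C$ on some
$st$-path, so it goes from $S$ to $T$. Thus, if $w$ is the first node of $P$ in
$T$, some node of $P$ after $w$ is in $S$.

Follow a path inside $S$ from $s$ to such a node. Stop at the first node $v$
that lies on $P$ with $v>w$. Let $x$ be the previous node of this path that
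lies on $P$, and let $Q$ be its part from $x$ to $v$. Since $x\in S$ and
$w\in T$, we have $x<w<v$.

Next, follow a path inside $T$ from $w$ to $t$; note that $t>v$, because
$v\in S$. Stop at the first node $y$ that lies on $P$ with $y>v$. Let $u$ be
the previous node of this path that lies on $P$, and let $R$ be its part from
$u$ to $y$. Since $u\in T$ and $v\in S$, we have $w\le u<v$.

Therefore $x<u<v<y$. The paths $Q$ and $R$ meet $P$ only at their ends, and
they are disjoint because $Q$ lies in $S$ and $R$ lies in $T$.

\medskip\noindent{$(3)\Rightarrow(1)$.}
Take $P,Q,R$ as in Definition~\ref{def:emb}, and let $r=1$. Give latency
$l_e(\xi)=\xi$ to the edges of $P$ leaving $x$ and $v$, and latency $1$ to the
first edges of $Q$ and $R$. Give latency $0$ to the other edges of
$P\cup Q\cup R$, and latency $2$ to all remaining edges of $G$.

The graph $P\cup Q\cup R$ has exactly three $st$-paths: $P$, a path $P_Q$
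through $Q$, and a path $P_R$ through $R$. With all the flow on $P$, these
three paths have latency $2$, and every other $st$-path has latency at least
$2$. So $L(G,1,l)=2$. The only $st$-paths of $H=P_Q\cup P_R$ are $P_Q$ and
$P_R$. With half of the flow on each, both have latency $3/2$. So
$L(H,1,l)=3/2<L(G,1,l)$.
\qed

\end{document}
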